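# ON THE CONVERGENCE OF GAUSSIAN EMPIRIC MEASURES OVER LOWER LAYERS IN ANY DIMENSION

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Let $\mu$ be a centered Gaussian measure, not a point mass, on the space $E_k$ of real sequences of length $k\le\infty$, ordered coordinatewise. Let $\mu_n$ be the empiric measure of $n$ independent observations, and let $D_n$ be the supremum of $|\mu_n(A)-\mu(A)|$ over all Borel lower layers $A$. Let $\rho_n$ be the infimum of the Cameron–Martin norms of those $h$ for which the order interval $[-h,h]$ has measure at least $1/n$, and put $\rho=\lim\rho_n$.

We show that $D_n\to2\Phi(\rho/\sqrt2)-1$ with probability one, where $\Phi$ is the standard normal distribution function. Every number in $[0,1]$ occurs as such a limit. If the support of $\mu$ has dimension at least three, then with probability one $D_n$ eventually lies between two absolute constant multiples of $\min(1,\rho_n)$. The lower bound holds for every probability measure carried by $n$ points of the support. For Brownian motion on $[0,1]$ with an independent standard normal starting point, $D_n$ has the exact order $(\log n)^{-1/2}$.

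**2. Introduction.** A *lower layer* is a Borel set which contains, with each point $x$, every $y\le x$. Blum [1] proved that $D_n\to0$ with probability one when $k$ is finite and $\mu$ is absolutely continuous. His argument turns on the fact that a line parallel to the main diagonal meets the boundary of a lower layer at most once. Some condition is needed, as a continuous distribution on a decreasing line in the plane shows. Extensions, and necessary and sufficient conditions, are given by DeHardt [2], Steele [3] and Wright [4]. For the uniform distribution on a cube, $D_n$ has order $n^{-1/k}$ when $k\ge3$ (see Dudley [5]) and order $n^{-1/2}(\log n)^{3/4}$ when $k=2$ [6, 7, 8].

What becomes of Blum's theorem when each observation is an infinite sequence or a curve? There is then no Lebesgue measure and no distinguished diagonal. We answer the question for Gaussian observations. The part of the diagonal is taken by a Cameron–Martin vector, chosen anew for each $n$.

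Two lines of work come close. Kuelbs and Zinn [9] obtain uniform laws for the sets $\{y:y\le x\}$, with $x$ confined to suitable families of curves. They observe that these sets degenerate for Brownian motion started at zero, and that a random starting point removes the difficulty. Small ball probabilities are known, under regularity conditions, to govern the quantization of Gaussian measures [10, 11] and the Wasserstein distance from $\mu_n$ to $\mu$ [12]. The upper estimates there lose a factor in the logarithm of the small ball probability, which amounts to replacing $n$ by a power of $n$. We avoid that loss and need no regularity condition. We know of no earlier determination of the limit or the order of $D_n$ for Gaussian measures of infinite dimension.

Throughout, $\mu$ is as in Section 1, $\xi=(\xi_j)$ has distribution $\mu$, and $X_1,X_2,\dots$ are independent copies of $\xi$. The Cameron–Martin space $H$ consists of the sequences $h=(E\xi_j\eta)_j$, with $\eta$ in the closed linear span of the $\xi_j$. Its norm is $|h|=(E\eta^2)^{1/2}$, and its inner product is written $(\cdot,\cdot)$. Standard facts on Gaussian measures are taken from [13].

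Write $[-h,h]=\{x:-h\le x\le h\}$. For $n\ge2$, with $\inf\emptyset=\infty$, put
$$\rho_n=\inf\{|h|:h\in H,\ \mu[-h,h]\ge1/n\},\qquad \varepsilon_n=\min(1,\rho_n).$$
Then $\rho_n$ decreases to
$$\rho=\inf\{|h|:h\in H,\ \mu[-h,h]>0\}.$$
For a probability measure $\nu$ let $D(\nu)=\sup_A|\nu(A)-\mu(A)|$, the supremum being over all lower layers. Thus $D_n=D(\mu_n)$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**THEOREM 1.** *With probability one,*
$$\lim_{n\to\infty}D_n=2\Phi(\rho/\sqrt2)-1.$$
*In particular the limit is zero if and only if $\rho=0$.*

**THEOREM 2.** *The following hold for every $k\le\infty$, every $\mu$ as above, and every $n\ge2$.*

i) *If $\nu$ is a probability measure carried by at most $n$ points of the support of $\mu$, then $D(\nu)\ge c\,\varepsilon_n$.*

ii) $ED_n\le C\,(\varepsilon_n\log(e/\varepsilon_n)+n^{-1/2})$.

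iii) *If some three coordinates of $\xi$ have a correlation matrix with least eigenvalue $\lambda>0$, and $\kappa=(3/\lambda)^{1/2}$, then $ED_n\le C\,(\varepsilon_n+(\kappa\varepsilon_n)^{3/2})$.*

Let $w_n$ be the largest number of pairwise incomparable points among $X_1,\dots,X_n$.

**COROLLARY 1.** *Suppose the support of $\mu$ has dimension at least three. Then $ED_n$ and $Ew_n/n$ lie between $c\,\varepsilon_n$ and $C\varepsilon_n$ for all large $n$, and with probability one so does $D_n$.*

The constants are absolute, but how large $n$ must be depends on $\mu$ and, in the last assertion, on the sample. The condition on the dimension cannot be dropped. For two independent coordinates $\varepsilon_n$ has order $n^{-1/2}$, whereas $ED_n$ has order $n^{-1/2}(\log n)^{3/4}$.

**COROLLARY 2.** *Let $\xi(t)$ be a centered Gaussian process with continuous paths on a compact metric space $T$, and order $C(T)$ pointwise. Suppose that $\xi(t)$ has positive variance for each $t$, and that the support of the law of $\xi$ has dimension at least three. Put*
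$$s_n=\inf\{s:P\{\max_t|\xi(t)|\le s\}\ge1/n\}.$$
*If $H$ contains a strictly positive function, then with probability one $D_n/s_n$ eventually lies between two positive constants depending only on the process. Otherwise $D_n=1$ for all $n$ with probability one.*

Blum's class is defined by strict inequalities. When $k$ is finite and no coordinate is constant it gives the same $D_n$, since open and closed orthants then have the same measure. His other orientations are obtained by changing the signs of coordinates.

**3. Proof of Theorem 1.** Let $D_n^+=\sup_A(\mu_n(A)-\mu(A))$. Replacing $A$ by the smallest lower layer containing the same observations, we find
$$D_n^+=\max_{I\subset\{1,\dots,n\}}\Big[\frac{\#I}{n}-\mu\Big(\bigcup_{i\in I}\{y:y\le X_i\}\Big)\Big].\tag{3.1}$$
In particular $D_n^+$ is measurable. The reflection in the origin of the complement of a lower layer is again a lower layer. Hence $\sup_A(\mu(A)-\mu_n(A))$ is the value of $D_n^+$ for the sample $-X_1,\dots,-X_n$. It therefore suffices to treat $D_n^+$, and $ED_n\le2ED_n^+$.

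Let $W=X_1-X_2$, which is distributed as $\sqrt2\,\xi$, and put
$$\mathcal H=\{h\in H:P\{W\in[-h,h]\}>0\},\qquad r=\inf_{h\in\mathcal H}|h|=\sqrt2\,\rho.$$
By the log-concavity of Gaussian measures, $h\mapsto\mu[-h,h]$ is log-concave. Hence $\mathcal H$ is convex.

Given an orthonormal basis $e_1,e_2,\dots$ of $H$, there are independent standard normal variables $g_i$ on $(E_k,\mu)$ such that $x=\sum g_i(x)e_i$ coordinatewise for almost every $x$. Let $H_m$ be the span of $e_1,\dots,e_m$. Call the sum of the first $m$ terms the *head* of $x$, and the remainder its *tail*. Write $W=U_m+V_m$, where $U_m$ is the difference of the heads of $X_1$ and $X_2$. Then $U_m$ has a positive density on $H_m$, and $V_m$ is symmetric and independent of $U_m$.

**LEMMA 1.** *Let $0<s\le\infty$. If $P\{W\ge0,\ g_1(X_1)-g_1(X_2)<s\}>0$, then some $h\in\mathcal H$ has $(e_1,h)<s$.*

PROOF. The conditional probability of this event given $U_m$ converges almost surely to its indicator. Hence for some $m$ the set
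$$S=\{a\in H_m:(e_1,a)<s,\ P\{a+V_m\ge0\}>\tfrac12\}$$
has positive Lebesgue measure in $H_m$. By the symmetry of $V_m$, each $a\in S$ satisfies $P\{V_m\in[-a,a]\}>0$, and in particular $a\ge0$.

The boundary of the convex cone $\{a\in H_m:a\ge0\}$ is a null set, so we may choose $a\in S$ in its interior. For $\delta>0$ the set $[-\delta a,\delta a]\cap H_m$ is then a neighborhood of the origin in $H_m$, and contains $U_m$ with positive probability. By independence $(1+\delta)a\in\mathcal H$. Taking $\delta$ small proves the lemma. ∎

We first bound $D_n^+$ from below, and may assume $r>0$. If $r<\infty$, take for $e_1$ the direction of the point of the closure of $\mathcal H$ nearest the origin, so that $(e_1,h)\ge r$ on $\mathcal H$. If $r=\infty$, then $\mathcal H$ is empty and any $e_1$ will do. By Lemma 1 and Fubini's theorem, with probability one,
$$\mu\{y:y\le X_i,\ g_1(y)>g_1(X_i)-r\}=0\quad\text{for every }i.$$
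Fix $0<s<r/2$ and take $I=\{i\le n:g_1(X_i)\le s\}$ in (3.1). Up to a null set the union lies in $\{g_1\le-s\}$, while $\#I/n\to\Phi(s)$. Letting $s$ increase to $r/2$, we obtain
$$\liminf D_n^+\ge2\Phi(r/2)-1.$$

**LEMMA 2.** *If $h\in\mathcal H$ and $\tau>0$, then $P\{V_m\in[-h,h]\}>1-\tau$ for some $m$.*

PROOF. By martingale convergence again, there are $m$ and $a\in H_m$ such that $a+V_m\in[-h,h]$ with probability greater than $1-\tau/2$. The same is true of $a-V_m$. When both points lie in $[-h,h]$, so does half their difference. ∎

For the upper bound we may assume $r<\infty$. Fix $h\in\mathcal H$ and $\tau>0$, and choose $m$ by Lemma 2. Let $\alpha=P\{W\in[-h,h]\}$ and $\sigma_j^2=E\xi_j^2$. The bound on the normal density gives $\alpha\sigma_j\le h_j$, and $|x_j|\le\sigma_j|x|$ for $x\in H$. Hence $[-h,h]$ contains the ball of radius $\alpha$ in $H$. We can therefore partition $H_m$ into cubes so small that two points of one cube differ by an element of $[-\tau h,\tau h]$.

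Let $Q(x)$ be the set of points whose heads lie in the same cube as the head of $x$. Put $h'=(1+\tau)h$ and
$$b(x)=\mu\big(\{y:x-y\notin[-h',h']\}\,\big|\,Q(x)\big).$$
If $x$ is drawn from $\mu$ and then $y$ from $\mu(\cdot\,|\,Q(x))$, the difference of their tails is distributed as $V_m$. Hence $\int b\,d\mu<\tau$.

Now let $A$ be a lower layer. If $x\in A$ and $x-y\in[-h',h']$, then $y\in A+h'$. Therefore
$$1_A(x)\le\mu(A+h'\,|\,Q(x))+b(x).$$
Integrating with respect to $\mu_n$ gives
$$\mu_n(A)\le\mu(A+h')+\sum_Q|\mu_n(Q)-\mu(Q)|+\int b\,d\mu_n.$$
The last two terms do not involve $A$. By the strong law and Scheffé's lemma, their sum converges with probability one to a number less than $\tau$. By the Cameron–Martin formula, $\mu(A+h')-\mu(A)\le2\Phi(|h'|/2)-1$. Let $\tau\to0$ and $|h|\to r$. We obtain $\limsup D_n^+\le2\Phi(r/2)-1$, and Theorem 1 follows. ∎

**4. Proof of Theorem 2.** Since the constants are to be absolute, it is enough to consider finite $k$, as we now check. Let $k=\infty$, and use a superscript $m$ for quantities formed from the first $m$ coordinates. By (3.1), $D_n^{+(m)}$ increases to $D_n^+$. Also $D(\nu)$ is at least the discrepancy of any marginal, and the bounds in ii) and iii) increase with $\varepsilon_n$. So we need only show that $\rho_n^{(m)}\le\rho_n$ and $\rho_n^{(m)}\to\rho_n$.

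The inequality is clear. Suppose that $\rho_n^{(m)}<R$ for infinitely many $m$, and choose $\eta_m$ with $E\eta_m^2\le R^2$ and
$$P\{|\xi_j|\le E\xi_j\eta_m\text{ for }j\le m\}\ge1/n.$$
A subsequence converges weakly to some $\eta$. Put $h_j=E\xi_j\eta$. Then $P\{|\xi_j|\le h_j\text{ for }j\le l\}\ge1/n$ for every $l$. Hence $\rho_n\le R$, as required.

From now on $k$ is finite. We identify $H$, which is the support of $\mu$, with $\mathbb R^d$, and $\mu$ with the standard Gaussian measure $\gamma$. The coordinates become linear functionals $(l_j,\cdot)$. The order is given by the closed convex cone
$$K=\{x:(l_j,x)\ge0\text{ for all }j\},$$
which contains no line. The trace on $H$ of a lower layer satisfies $A-K\subset A$, and every closed set with this property is such a trace. If $K$ has no interior, then $\varepsilon_n=1$, $D(\nu)=1$, and the theorem is trivial. We assume that $K$ has an interior.

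We shall use a theorem of Latała and Oleszkiewicz [14]: if $L$ is closed, convex and symmetric, and $\gamma(L)=2\Phi(a)-1$, then $\gamma(tL)\ge2\Phi(ta)-1$ for $t\ge1$. Since $\frac23\min(1,a)\le2\Phi(a)-1\le a$, it follows that for $t\ge1$
$$\gamma(tL)\ge\tfrac23\min(1,t\gamma(L)),\tag{4.1}$$
$$1-\gamma(tL)\le e^{-t^2/18}\quad\text{if }\gamma(L)\ge\tfrac13.\tag{4.2}$$

The set $\mathcal H_n=\{v:\gamma[-v,v]\ge1/n\}$ is nonempty, closed and convex, and does not contain the origin. Let $h$ be its point of least norm, and put $u=h/\rho_n$. Then $u\in K$. Since $\mathcal H_n+K\subset\mathcal H_n$, we have
$$(u,v)\ge\rho_n\ \text{ on }\mathcal H_n,\qquad (u,v)\ge0\ \text{ on }K.\tag{4.3}$$

For the lower bound we compare caps of $K$ with order intervals. Put
$$K(r)=\{v\in K:(u,v)\le r\},\qquad p(r)=\sup_y\gamma(y+K(r)),\qquad q(r)=\sup_{v\in K(r)}\gamma[-v,v].$$
The rotation in the next proof is borrowed from the symmetrization argument of Milman and Pajor [15].

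**LEMMA 3.** *For $r>0$ we have $p(r)\le q((1+\sqrt2)r)$.*

PROOF. Let $Z,Z'$ be independent with distribution $\gamma$. The same is then true of $U=(Z+Z')/\sqrt2$ and $V=(Z-Z')/\sqrt2$. Suppose $Z$ and $Z'$ both lie in $y+K(r)$. Then $v=U-\sqrt2\,y$ lies in $K(\sqrt2\,r)$. Moreover $v+V=\sqrt2(Z-y)$ and $v-V=\sqrt2(Z'-y)$ lie in $K$, so that $V\in[-v,v]$. Conditioning on $U$ gives
$$p(r)^2\le p(\sqrt2\,r)\,q(\sqrt2\,r).$$
Iterating, and using $p\le1$, we obtain
$$\log p(r)\le\sum_{j\ge1}2^{-j}\log q(2^{j/2}r).$$
Since $v\mapsto\gamma[-v,v]$ is log-concave, so is $q$. The lemma follows from Jensen's inequality and $\sum_{j\ge1}2^{-j/2}=1+\sqrt2$. ∎

If $v\in K(s)$ with $s<\rho_n/6$, then $6v\notin\mathcal H_n$ by (4.3). Since $n\ge2$, (4.1) then gives $\gamma[-v,v]<1/(4n)$. As $(1+\sqrt2)/15<1/6$, Lemma 3 yields
$$p(r)\le\frac1{4n}\qquad\text{for }r=\varepsilon_n/15.\tag{4.4}$$

Let $\nu$ be as in i). For $1\le i\le\lceil1/r\rceil$ let $S_i=\{x:(i-1)r<(u,x)\le ir\}$, and let $n_i$ be the number of atoms of $\nu$ in $S_i$. Consider the sets
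$$A_i'=\{x:(u,x)\le ir\},\qquad A_i=\{x:(u,x)\le(i-1)r\}\cup\bigcup_z(z-K),$$
where $z$ runs over these atoms. By (4.3) both are traces of lower layers, $A_i\subset A_i'$, and $\nu(A_i)=\nu(A_i')$. Also $(z-K)\cap S_i\subset z-K(r)$, which has measure at most $p(r)$. Hence
$$2D(\nu)\ge\gamma(A_i')-\gamma(A_i)\ge\gamma(S_i)-n_i/(4n).$$
Summing over $i$ gives $2\lceil1/r\rceil D(\nu)\ge\Phi(1)-\frac34>0.09$. Thus $D(\nu)\ge\varepsilon_n/700$, which proves i).

The upper bounds rest on two lemmas about a compact convex symmetric set $L$ with nonempty interior in a Euclidean space. Put
$$\varphi(t)=-\log\gamma(tL),\qquad\Delta(t)=-t\varphi'(t).$$
The function $\varphi$ is convex, by log-concavity. Let $Z$ have distribution $\gamma$, and let $Z_t$ have distribution $\gamma(\cdot\,|\,tL)$.

**LEMMA 4.** *For every orthonormal basis $(e_i)$ we have $\Delta(t)=\sum_i\big(1-E(Z_t,e_i)^2\big)$, and each term is nonnegative. Moreover $Z$ and $Z_t$ can be coupled so that $E|Z-Z_t|^2\le\Delta(t)$.*

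PROOF. The formula is obtained by changing variables to $L$ in the integral $\gamma(tL)$ and differentiating. Caffarelli's theorem [16] states that a probability measure with a log-concave density relative to $\gamma$ is the image of $\gamma$ under a $1$-Lipschitz map $T$ which is the gradient of a convex function. So we may take $Z_t=T(Z)$. This vector has mean zero, and the Gaussian Poincaré inequality gives $E(Z_t,e_i)^2\le1$.

Let $S(x)=x-T(x)$. Its derivative $S'$ is almost everywhere symmetric with eigenvalues in $[0,1]$, and $ES(Z)=0$. The Poincaré inequality and integration by parts give
$$E|S(Z)|^2\le E\operatorname{tr}\big(S'(Z)^2\big)\le E\operatorname{tr}S'(Z)=E(Z,S(Z)).$$
Therefore
$$\Delta(t)=E|Z|^2-E|Z-S(Z)|^2=2E(Z,S(Z))-E|S(Z)|^2\ge E|S(Z)|^2.\qquad∎$$

**LEMMA 5.** *There is a compact convex symmetric set $G$ with $\gamma(G)\ge\frac13$ which is covered by at most $1/\gamma(L)$ translates of $12L$.*

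PROOF. Let $O$ be the closed ball about the origin whose radius $R$ is given by $R^2=\frac32\Delta(4)$, and let $G=4L+O$. Lemma 4 and Markov's inequality give $\gamma(G)\ge\frac13$. By convexity,
$$\varphi(1)\ge\varphi(4)-3\varphi'(4)=\varphi(4)+R^2/2.$$
Hence for every $x\in O$
$$\gamma(x+4L)\ge e^{-R^2/2}\gamma(4L)\ge\gamma(L).$$
We finish with the packing argument of Kuelbs and Li [17]. A maximal family of points $x_i\in O$ for which the sets $x_i+4L$ are disjoint has at most $1/\gamma(L)$ members. The sets $x_i+8L$ cover $O$, so the sets $x_i+12L$ cover $G$. ∎

We turn to ii) and iii). Both are trivial if $\rho_n\ge1$, so let $\varepsilon=\rho_n<1$. Let $M$ be the hyperplane orthogonal to $u$, and $\gamma'$ its standard Gaussian measure. Put
$$B=[-h,h]\cap M,\qquad N(t)=1/\gamma'(tB).$$
The set $B$ is compact, convex and symmetric, with nonempty interior in $M$. (If $M=\{0\}$, then $N=1$ and Lemma 5 is trivial.)

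By (4.3), $[-h,h]$ lies in the slab $|(u,x)|\le\varepsilon$. By log-concavity and symmetry, its central section $B$ has the largest Gaussian measure among its sections parallel to $M$. Hence $1/n\le\gamma[-h,h]\le\varepsilon\gamma'(B)$. Together with (4.1) this gives
$$1\le N(1)\le n\varepsilon,\qquad N(st)\le\tfrac32\big(1+N(t)/s\big)\quad(s\ge1).\tag{4.5}$$

The next lemma is the counterpart of Blum's count of boundary squares, with lines parallel to $h$ in place of his diagonals.

**LEMMA 6.** *Let $t\ge1$ and $\delta=t\varepsilon\le1$. There is a finite class $\mathfrak B(t)$ of Borel sets, with*
$$\log\#\mathfrak B(t)\le C\big(N(t)+\log^2(e/\delta)\big),$$
*such that every Borel set $A$ with $A-K\subset A$ is contained in some $U\in\mathfrak B(t)$ with $\gamma(U\setminus A)\le C\delta$.*

PROOF. For $y\in M$ put
$$f(y)=\sup\{s:su+y\in A\}\in[-\infty,\infty],\qquad F(y)=\Phi(f(y)).$$
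Since $u\in K$, the set $A$ lies between $\{su+y:s<f(y)\}$ and $\{su+y:s\le f(y)\}$. If $y-y'\in aB$, then $(su+y)-((s-a\varepsilon)u+y')=y-y'+ah$ belongs to $K$. So $f(y')\ge f(y)-a\varepsilon$, and by symmetry
$$|F(y)-F(y')|\le a\varepsilon\qquad\text{whenever }y-y'\in aB.\tag{4.6}$$

Let $I=\lfloor\log_2(1/\delta)\rfloor$. For $0\le i\le I$ let $G_i\subset M$ be given by Lemma 5 for $L=2^itB$, and put $\Gamma_i=(i+1)G_i$. By (4.2),
$$\gamma'(M\setminus\Gamma_i)\le e^{-(i+1)^2/18}.$$
The set $\Gamma_i$ is a union of at most $N(2^it)$ nonempty closed pieces, each contained in a translate of $12(i+1)2^itB$. By (4.6), $F$ varies on each piece by at most
$$\omega_i=24(i+1)2^i\delta.$$

Fix a point $y_Q$ in each piece $Q$, and put $a_Q=\lfloor F(y_Q)/\omega_i\rfloor$. We count the possible families $(a_Q)$ in the manner of Kolmogorov and Tikhomirov [18]. If two pieces meet, their integers differ by at most $2$. Since $\Gamma_i$ is connected, the graph joining pieces which meet is connected. So there are at most $(1+1/\delta)\,5^{N(2^it)}$ families for the index $i$.

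For $y\in M$ take the least $i$ with $y\in\Gamma_i$, and the first piece $Q$ of $\Gamma_i$ containing $y$. Put $F^*(y)=(a_Q+2)\omega_i$, so that $0\le F^*(y)-F(y)\le3\omega_i$. If there is no such $i$, put $F^*(y)=1$. The set
$$U=\{su+y:\Phi(s)\le F^*(y)\}$$
contains $A$. Since $2^{I+1}\delta\ge1$,
$$\gamma(U\setminus A)\le\int(F^*-F)\,d\gamma'\le\sum_{i=0}^I3\omega_ie^{-i^2/18}+e^{-(I+1)^2/18}\le C\delta.$$
The logarithm of the number of sets $U$ so obtained is at most
$$\sum_{i=0}^I\big(\log(1+1/\delta)+N(2^it)\log5\big),$$
and (4.5) gives the stated bound. ∎

We now chain these approximations in the usual way. Let $J=\lfloor\log_2(1/\varepsilon)\rfloor$, and for $0\le j\le J$ put $\delta_j=2^j\varepsilon$ and $N_j=N(2^j)$. Given $A$, choose $U_j\in\mathfrak B(2^j)$ by Lemma 6, and let $U_{J+1}=\mathbb R^d$. Then
$$\mu_n(A)-\gamma(A)\le C\varepsilon+\sum_{j=0}^J\int(1_{U_j}-1_{U_{j+1}})\,d(\mu_n-\gamma).$$
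The $j$th integrand is bounded by $1$ and has second moment at most $C\delta_j$. As $A$ varies it ranges over at most $e^{\Lambda_j}$ functions, where $\Lambda_j=C(N_j+\log^2(e/\delta_j))$. By the maximal form of Bernstein's inequality [19, Section 2.2], the expected maximum of the $j$th term is at most
$$C\big((\delta_j\Lambda_j/n)^{1/2}+\Lambda_j/n\big).$$
By (4.5) we have $J\le\log_2n$ and $N_j\le\frac32(1+2^{-j}n\varepsilon)$. Hence $\sum\Lambda_j/n\le C(\varepsilon+n^{-1/2})$. Also $\sum\delta_j^{1/2}\log(e/\delta_j)\le C$. It follows that
$$ED_n\le C\Big(\varepsilon+n^{-1/2}+\sum_{j=0}^J(\delta_jN_j/n)^{1/2}\Big).\tag{4.7}$$
Since $\delta_jN_j/n\le\frac32(\delta_j/n+\varepsilon^2)$, this proves ii).

For iii), rescale the three coordinates so that the corresponding vectors $l_j$ have unit length. Let $V$ be their span and $\pi$ the orthogonal projection onto $V$. For $x\in[-h,h]$ we have $|(l_j,x)|\le(l_j,h)\le\varepsilon$ for each of the three, and hence $|\pi x|\le\kappa\varepsilon$. In particular
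$$1/n\le\gamma[-h,h]\le(\kappa\varepsilon)^3.\tag{4.8}$$

The space $V\cap M$ has dimension at least two. Apply Lemma 4 to $L=B$, using a basis of $M$ whose first two vectors lie in $V$. It gives $\Delta(t)\ge2-(\kappa\varepsilon t)^2$. For $1\le t\le1/(\kappa\varepsilon)$ we therefore have
$$\log\frac{N(1)}{N(t)}=\int_1^t\Delta(s)\,\frac{ds}s\ge2\log t-\tfrac12.$$
Since $N$ is nonincreasing and $N(1)\le n\varepsilon$, it follows that
$$N(t)\le2n\varepsilon\,(t^{-2}+\kappa^2\varepsilon^2)\qquad\text{for all }t\ge1.$$
Thus $\delta_jN_j/n\le2(2^{-j}\varepsilon^2+\delta_j\kappa^2\varepsilon^3)$, and the sum in (4.7) is at most $C(\varepsilon+\kappa\varepsilon^{3/2})$. Finally $\kappa\ge1$, and $n^{-1/2}\le(\kappa\varepsilon)^{3/2}$ by (4.8). This proves iii). ∎

**5. Proof of the corollaries, and examples.** Under the hypothesis of Corollary 1, some three coordinates have a nonsingular correlation matrix. The lower bounds for $D_n$ and $ED_n$ follow from i).

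If $\rho>0$, the upper bounds follow from Theorem 1, since $2\Phi(\rho/\sqrt2)-1\le\min(1,\rho)\le\varepsilon_n$. If $\rho=0$, then iii) gives $ED_n\le C\varepsilon_n$ as soon as $\varepsilon_n\le\kappa^{-3}$. Changing one observation changes $D_n$ by at most $1/n$, so the bounded differences inequality gives
$$P\{D_n>ED_n+\varepsilon_n\}\le e^{-2n\varepsilon_n^2}.$$
By (4.8), applied to a marginal if $k=\infty$, we have $\varepsilon_n\ge\kappa^{-1}n^{-1/3}$. These probabilities are therefore summable, and the Borel–Cantelli lemma applies.

Next let $S$ be a set of pairwise incomparable observations, and $A$ the smallest lower layer containing $S$. Then $A\setminus S$ is also a lower layer. It has the same measure as $A$, because $\mu$ has no atoms. Hence $w_n\le2nD_n$.

For the lower bound on $Ew_n$ we may again take $k$ finite, since points which are incomparable in a marginal are incomparable. If $K$ has no interior, then $w_n=n$ almost surely. Otherwise take $r$ as in (4.4), and keep those $X_i\in S_1$ for which $X_i+K(r)$ contains no other observation. These are pairwise incomparable, and their expected number is at least $\frac34n\gamma(S_1)\ge cn\varepsilon_n$. This proves Corollary 1. ∎

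For Corollary 2, restrict the paths to a countable dense subset of $T$. This leaves the order unchanged and identifies the Cameron–Martin spaces. By (3.1) it also leaves $D_n$ unchanged.

Let $\sigma^2=\max_tE\xi(t)^2$. Every $h\in H$ satisfies $\max|h(t)|\le\sigma|h|$, so $\rho_n\ge s_n/\sigma$. If $h_0\in H$ is strictly positive, then its multiples show that $\rho_n\le s_n|h_0|/\min h_0$. Moreover $s_n\to0$, since every ball about the origin has positive measure. The first assertion now follows from Corollary 1.

If $H$ contains no strictly positive function, the Hahn–Banach theorem gives a probability measure $\theta$ on $T$ which annihilates $H$. Then $\int\xi\,d\theta$ has variance zero. Almost surely, therefore, $X_1\ge X_2$ forces $X_1=X_2$ on the support of $\theta$, and this has probability zero. So $\mu\{y:y\le X_i\}=0$ almost surely, and $D_n=1$ by (3.1). ∎

The same device covers the order defined by any closed convex cone, containing no line, in a separable Banach space. Such a cone is an intersection of countably many half-spaces, whose functionals serve as coordinates.

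*Example 1.* Let $g_0,g_2,g_3,\dots$ be independent standard normal variables, let $a>0$, and put
$$\xi_j=g_0+\frac{a\,g_j}{\sqrt{2\log j}},\qquad j\ge2.$$
The elements of $H$ are the sequences $h_j=c_0+ac_j/\sqrt{2\log j}$, with $|h|^2=c_0^2+\sum c_j^2<\infty$. Since $\limsup|\xi_j|=|g_0|+a$ almost surely and $h_j\to c_0$, the relation $\mu[-h,h]>0$ requires $c_0\ge a$. Conversely, every constant sequence greater than $a$ satisfies this relation, because
$$\sum_jP\{|g_j|>(1+\delta)\sqrt{2\log j}\}<\infty\qquad(\delta>0).$$
Hence $\rho=a$ and $D_n\to2\Phi(a/\sqrt2)-1$. Thus every number strictly between $0$ and $1$ is a possible limit. The values $0$ and $1$ occur for $\xi=g_0$ and $\xi=(g_0,-g_0)$.

*Example 2.* Let $\xi(t)=g+Y(t)$, where $g$ is standard normal and independent of the process $Y$. In both cases below $Y$ vanishes at the origin, so that
$$P\{|g|\le s/2\}\,P\{\max|Y|\le s/2\}\le P\{\max|\xi|\le s\}\le P\{\max|Y|\le2s\}.$$
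The constants belong to $H$, and Corollary 2 applies.

If $Y$ is fractional Brownian motion on $[0,1]$ with index $\beta\in(0,1)$, then $-\log P\{\max|Y|\le s\}$ has order $s^{-1/\beta}$ as $s\to0$ [20]. Hence $D_n$ has order $(\log n)^{-\beta}$. In particular, among $n$ Brownian paths with standard normal starting points, the largest family in which every two paths cross has expected size of order $n/\sqrt{\log n}$.

If $Y$ is the Brownian sheet on $[0,1]^2$, the corresponding order is $s^{-2}\log^3(1/s)$ [21]. Hence $D_n$ has order $(\log n)^{-1/2}(\log\log n)^{3/2}$.

Two questions remain open. We do not know whether the logarithm in ii) can always be reduced to the power $3/4$ which occurs for two independent coordinates. Nor do we know whether $D_n\sqrt{\log n}$ converges for Brownian motion with a normal starting point.
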